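# Generative Metamodeling via Quantile Regression: An Elementary Proof of Convergence in Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile-regression-based generative metamodeling (QRGMM) replaces a slow stochastic simulator with a fast sampler fitted to offline data. Hong et al. (2023) showed that the output of this sampler converges in distribution to that of the simulator. Their proof combines a uniform Bahadur representation with a five-part partition of the quantile levels. We give a short, self-contained proof that uses neither. One deterministic inequality bounds the error of a fitted quantile regression in terms of two sums of independent terms, and Chebyshev's inequality controls both sums. The argument requires no asymptotic theory of quantile regression, no uniform law of large numbers, and no convexity lemma. It yields the full theorem under weaker assumptions, and it also covers the rearranged version of QRGMM.

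## 1. Introduction

Stochastic simulators are often too slow to run between the moment a decision-maker observes the covariates $\mathbf x$ and the moment a decision is due. Hong et al. (2023) proposed training a *generative metamodel* in advance, that is, a cheap sampler whose output $\hat Y(\mathbf x)$ imitates the simulator's output $Y(\mathbf x)$. Their algorithm, QRGMM, fits linear quantile regressions to $n$ observations on a grid of levels with spacing $1/m$. It then evaluates the interpolated fit at a uniformly distributed level. Their main theorem states that $\hat Y(\mathbf x)$ converges in distribution to $Y(\mathbf x)$ as $n,m\to\infty$, and that the distribution functions converge uniformly.

The existing proof starts from a much finer result: the Bahadur representation of the quantile regression process and its Brownian bridge limit (Koenker 2005, Section 4.3). This raises a question: *How much quantile regression theory does the validity of QRGMM actually require?*

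Our first contribution is a proof that imports none of this theory. Each training output can be written as its conditional quantile function evaluated at a uniform rank. We single out the observations whose ranks lie in a narrow band around the target level, giving observation $i$ a band whose width is *proportional to* $\|\mathbf x_i\|$. The triangle inequality then bounds the estimation error in terms of one random matrix and one random vector. With this choice of widths, the mean of the matrix is exactly the Gram matrix of the design, and the mean of the vector is exactly zero. A variance calculation gives consistency at each level, and integration over the level gives the theorem.

Our second contribution is a reduction of the assumptions. The proof uses no density, so all density conditions can be replaced by continuity of the target distribution function. It also gives convergence conditional on the training data, and it applies to QRGMM with rearrangement under the same assumptions.

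Several ingredients come from earlier work. Sampling from quantile regressions at random levels appears in Machado and Mata (2005). Related distribution estimators are analyzed by Chernozhukov et al. (2013) and, with interpolation on a grid, by Petersen and Hansen (2021). Consistency of regression quantiles is classical (Bassett and Koenker 1986, El Bantli and Hallin 1999), and the standard short route to their asymptotics is the convexity method (Pollard 1991, Hjort and Pollard 1993, Knight 1998).

The closest precedents for our inequality are in robust regression. Splitting an absolute-value loss between two groups of observations is familiar from Candès and Tao (2005), and our treatment of the small residuals is the one in Karmalkar and Price (2019, inequality (5)). Comparing a centered gradient with the curvature supplied by small residuals underlies the analyses of Huber regression by Tsakonas et al. (2014) and d'Orsi et al. (2021). What we add is the covariate-dependent band of ranks, which turns these ideas into two exact mean calculations, even for unbounded designs.

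Section 2 sets up the problem and Section 3 recalls the algorithm. Section 4 presents the convergence argument, and Section 5 compares it with existing ones. Section 6 treats rearrangement and Section 7 concludes. Complete proofs appear in the supplementary materials after the references.

## 2. Problem Formulation

For covariates $\mathbf x\in\mathcal X\subset\mathbb R^p$, the simulator returns a real random variable $Y(\mathbf x)$ with cumulative distribution function (CDF) $F_Y(\cdot|\mathbf x)$ and quantile function

$$F_Y^{-1}(\tau|\mathbf x)=\inf\{y:F_Y(y|\mathbf x)\ge\tau\},\qquad 0<\tau<1.$$

The training set $\mathcal D_n=\{(\mathbf x_i,y_i)\}_{i=1}^n$ consists of independent simulation runs. That is, given the design points $\mathbf x_i\in\mathcal X$, the $y_i$ are independent with CDFs $F_Y(\cdot|\mathbf x_i)$. The goal is to sample approximately from $F_Y(\cdot|\mathbf x^*)$ at an arbitrary fixed $\mathbf x^*\in\mathcal X$.

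We treat the design as deterministic. Random designs are handled by conditioning at the end of the proof of Theorem 1.

Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices, and $\lambda_{\min}$ is the smallest eigenvalue. The symbols $\Rightarrow$ and $\xrightarrow{\mathbb P}$ denote convergence in distribution and in probability. A joint limit, such as $n,m\to\infty$, is taken along an arbitrary deterministic sequence of pairs, so no relation between the two rates is imposed.

## 3. Quantile-Regression-Based Generative Metamodeling

In the offline stage, QRGMM computes the regression quantiles (Koenker and Bassett 1978)

$$\tilde{\boldsymbol\beta}(\tau)\in\operatorname*{arg\,min}_{\mathbf b\in\mathbb R^p}\sum_{i=1}^n\rho_\tau(y_i-\mathbf b^\top\mathbf x_i),\qquad \rho_\tau(z)=(\tau-\mathbb I\{z\le0\})z, \tag{1}$$

at the levels $\tau_j=j/m$, $j=1,\dots,m-1$. Ties among minimizers may be broken by any measurable rule. Let $\hat{\boldsymbol\beta}(\cdot)$ be the piecewise linear function through the points $(\tau_j,\tilde{\boldsymbol\beta}(\tau_j))$, held constant on $(0,\tau_1]$ and on $[\tau_{m-1},1)$.

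In the online stage, the algorithm draws $U\sim\mathsf{Unif}(0,1)$ independently of $\mathcal D_n$ and returns

$$\hat Y(\mathbf x^*)=\hat{\boldsymbol\beta}(U)^\top\mathbf x^*.$$

We write $F_{\hat Y}(y|\mathbf x^*)=\mathbb P(\hat Y(\mathbf x^*)\le y)$. The model assumption is that of Hong et al. (2023).

**Assumption 1.** There is a continuous function $\boldsymbol\beta:(0,1)\to\mathbb R^p$ such that $F_Y^{-1}(\tau|\mathbf x)=\boldsymbol\beta(\tau)^\top\mathbf x$ for every $\tau\in(0,1)$ and $\mathbf x\in\mathcal X$.

## 4. Convergence in Distribution

Under Assumption 1, $\boldsymbol\beta(U)^\top\mathbf x^*$ is an exact sample from the simulator. We compare it with $\hat{\boldsymbol\beta}(U)^\top\mathbf x^*$, using the same $U$. With this standard coupling, it is enough to show that $\hat{\boldsymbol\beta}(u)\xrightarrow{\mathbb P}\boldsymbol\beta(u)$ for each fixed $u\in(0,1)$. The substance of the proof is therefore the consistency of (1) at levels approaching $u$.

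### 4.1. Preliminaries

**Assumption 2.** The CDF $F_Y(\cdot|\mathbf x^*)$ is continuous.

**Assumption 3.** As $n\to\infty$ (almost surely, if the design is random):

- (3.a) $G_n:=n^{-1}\sum_{i=1}^n\mathbf x_i\mathbf x_i^\top$ converges to a positive definite matrix $D_0$;
- (3.b) $M_n:=\max_{i\le n}\|\mathbf x_i\|=o(\sqrt n)$.

Each of these is implied by the assumption with the same number in Hong et al. (2023). Their Assumption 2 requires densities with a common support, bounded above and away from zero at non-extreme quantiles, uniformly over $\mathcal X$. Their Assumption 3 additionally requires a locally uniform limit for the density-weighted Gram matrices. We use neither requirement.

### 4.2. Band Scheme

All our convergence claims depend only on the distribution of the data. By the inverse transform method, we may therefore take

$$y_i=\boldsymbol\beta(U_i)^\top\mathbf x_i,$$

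where the *ranks* $U_1,\dots,U_n$ are independent $\mathsf{Unif}(0,1)$ variables.

Fix a level $\tau$ and a number $\delta>0$ such that $J=[\tau-\delta M_n,\tau+\delta M_n]\subset(0,1)$. Define the band, the signs outside it, and the oscillation of $\boldsymbol\beta$ by

$$B=\{i:|U_i-\tau|<\delta\|\mathbf x_i\|\},\qquad s_i=\operatorname{sign}(U_i-\tau)\,\mathbb I\{i\notin B\},\qquad \omega=\max_{v\in J}\|\boldsymbol\beta(v)-\boldsymbol\beta(\tau)\|.$$

Since $\mathbf x_i\ne\mathbf 0$ for $i\in B$, we can set

$$H=\frac1{2n\delta}\sum_{i\in B}\frac{\mathbf x_i\mathbf x_i^\top}{\|\mathbf x_i\|},\qquad \mathbf g=\frac1{2n\delta}\sum_{i=1}^n(s_i+2\tau-1)\,\mathbf x_i. \tag{2}$$

**Lemma 1 (Band Inequality).** *Under Assumption 1, for every realization of the ranks, every minimizer in (1) satisfies*

$$\big(\lambda_{\min}(H)-\|\mathbf g\|\big)\,\big\|\tilde{\boldsymbol\beta}(\tau)-\boldsymbol\beta(\tau)\big\|\le2\,\omega\operatorname{tr}H. \tag{3}$$

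The observations in the band lie almost on the true quantile plane, so moving the plane increases their loss. The matrix $H$ measures this increase, and $\mathbf g$ bounds what can be gained in return.

Observation $i$ enters the band with probability $2\delta\|\mathbf x_i\|$, which cancels the denominator in $H$ and gives $\mathbb EH=G_n$. The band is symmetric about $\tau$, which gives $\mathbb E\mathbf g=\mathbf 0$. Both sums concentrate if $\delta\sqrt n\to\infty$, and $\omega$ vanishes if $\delta M_n\to0$. Condition (3.b) is exactly what allows one $\delta$ to meet both requirements. This leads to the following result.

**Proposition 1.** *Suppose Assumptions 1 and 3 hold, and fix $u\in(0,1)$. Then $\tilde{\boldsymbol\beta}(\tau)\xrightarrow{\mathbb P}\boldsymbol\beta(u)$ as $n\to\infty$ and $\tau\to u$ jointly.*

### 4.3. From Coefficients to Distributions

For large $m$, $\hat{\boldsymbol\beta}(u)$ is a convex combination of two regression quantiles whose levels are within $1/m$ of $u$. Proposition 1 applies to both, and integrating over $u$ gives the main result.

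**Theorem 1.** *Fix $\mathbf x^*\in\mathcal X$ and suppose Assumptions 1–3 hold. Then, as $n,m\to\infty$:*

- *(1.a)* $\hat Y(\mathbf x^*)\Rightarrow Y(\mathbf x^*)$;
- *(1.b)* $\sup_{y\in\mathbb R}\big|F_{\hat Y}(y|\mathbf x^*)-F_Y(y|\mathbf x^*)\big|\to0$;
- *(1.c)* $\mathbb E\sup_{y\in\mathbb R}\big|\mathbb P(\hat Y(\mathbf x^*)\le y\mid\mathcal D_n)-F_Y(y|\mathbf x^*)\big|\to0$.

Parts (1.a) and (1.b) are the two conclusions of Theorem 1 of Hong et al. (2023). They average over the training data. Part (1.c) is stronger and describes the sampler obtained from a single training set.

## 5. Discussion on the Proof

### 5.1. Comparison with Existing Arguments

Hong et al. (2023) quote the uniform Bahadur representation and deduce consistency uniformly over a compact range of levels. They then bound the interpolation error in three cases and join this bound to the tails through a five-part partition and the Portmanteau theorem. In our proof, the interpolation step is a convex combination at one level. The tails need no separate treatment, because the quantity integrated over $u$ is a probability and is thus bounded by one.

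One could also shorten the original argument by proving Proposition 1 with the convexity method. That route analyzes the expected loss near $\boldsymbol\beta(\tau)$ and controls the random part of the loss at each fixed coefficient vector. It then needs one lemma to pass from pointwise to locally uniform convergence and another to locate the minimizer (Hjort and Pollard 1993, Lemmas 1 and 2). Our Lemma 1 removes these steps. It holds for every sample and every minimizer, and neither $H$ nor $\mathbf g$ depends on a candidate coefficient vector. Hence no random function has to be controlled, and the only stochastic estimate is a variance bound for the two sums in (2).

The Bahadur representation does give finer information, including the uniform convergence rate that Hong et al. (2023) use to choose $m$. That rate is separate from their main theorem, and we do not reprove it.

### 5.2. Role of the Density

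Avoiding the Gaussian limit is useful even under the original assumptions, which do not state that the density is continuous. Take $\mathcal X=\{1\}$, and let the density equal $1/2$ on $(-1,0)$ and $1$ on $[0,1/2)$. All the original assumptions hold, with $\beta(\tau)=\min(2\tau-1,\tau-1/2)$. For odd $n$, $\tilde\beta(1/2)$ equals $\beta$ evaluated at the median rank. Therefore,

$$\sqrt n\,\big(\tilde\beta(1/2)-\beta(1/2)\big)\Rightarrow\min(2Z,Z),\qquad Z\sim\mathcal N(0,1/4).$$

This is a non-Gaussian limit of the kind studied by Knight (1998). The Brownian bridge limit thus needs an additional smoothness condition, whereas the proof of Theorem 1 applies to this example unchanged.

## 6. Extension to Rearranged Quantiles

The fitted values $q_j=\tilde{\boldsymbol\beta}(\tau_j)^\top\mathbf x^*$ need not increase with $j$. Following Chernozhukov et al. (2010), one may sort them before interpolating. Let $\hat Y^{\mathsf R}(\mathbf x^*)$ be the output of the resulting sampler. Theorem 2 of Hong et al. (2023) gives its convergence under further conditions, including compactness of $\mathcal X$ and a bound on the derivative of the density. These conditions can be dropped.

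**Theorem 2.** *Under Assumptions 1–3, all three conclusions of Theorem 1 hold with $\hat Y^{\mathsf R}(\mathbf x^*)$ in place of $\hat Y(\mathbf x^*)$.*

## 7. Conclusions

We have derived the convergence of QRGMM from the triangle inequality, a variance bound, and bounded convergence. The key step is to let the width of each observation's band grow with the norm of its covariates. This makes the estimation error depend on the design through its ordinary Gram matrix, and on the simulator through the continuity of $\boldsymbol\beta$. Because inequality (3) holds at every sample size and in every dimension, it may also be useful for metamodels whose number of basis functions grows with $n$.

---

# Supplementary Materials

## EC.1. Proof of Theorem 1 (Convergence in Distribution)

### EC.1.1. Proof of Lemma 1

Let $\mathbf h=\tilde{\boldsymbol\beta}(\tau)-\boldsymbol\beta(\tau)$. We may assume $\mathbf h\neq\mathbf 0$, since otherwise (3) is trivial. Put

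$$t_i=\mathbf h^\top\mathbf x_i,\qquad e_i=y_i-\boldsymbol\beta(\tau)^\top\mathbf x_i=\big(\boldsymbol\beta(U_i)-\boldsymbol\beta(\tau)\big)^\top\mathbf x_i.$$

If $i\notin B$, then $s_ie_i=|e_i|$, because the quantile function $v\mapsto\boldsymbol\beta(v)^\top\mathbf x_i$ is nondecreasing. Hence

$$|e_i-t_i|-|e_i|\ \ge\ s_i(e_i-t_i)-|e_i|\ =\ -s_it_i.$$

If $i\in B$, then $s_i=0$ and $U_i\in J$, so $|e_i|\le\omega\|\mathbf x_i\|$. Also $|t_i|\le\|\mathbf h\|\|\mathbf x_i\|$. Hence

$$|e_i-t_i|-|e_i|\ \ge\ |t_i|-2|e_i|\ \ge\ \frac{t_i^2}{\|\mathbf h\|\|\mathbf x_i\|}-2\omega\|\mathbf x_i\|.$$

Now use the optimality of $\tilde{\boldsymbol\beta}(\tau)$, the identity $2\rho_\tau(z)=|z|+(2\tau-1)z$, and $\operatorname{tr}H=(2n\delta)^{-1}\sum_{i\in B}\|\mathbf x_i\|$. Summing the two bounds gives

$$
\begin{aligned}
0&\ge\frac1{2n\delta}\sum_{i=1}^n\Big(|e_i-t_i|-|e_i|-(2\tau-1)t_i\Big)\\
&\ge\frac{\mathbf h^\top H\mathbf h}{\|\mathbf h\|}-2\omega\operatorname{tr}H-\mathbf h^\top\mathbf g\\
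&\ge\big(\lambda_{\min}(H)-\|\mathbf g\|\big)\|\mathbf h\|-2\omega\operatorname{tr}H. \qquad\blacksquare
\end{aligned}
$$

### EC.1.2. Proof of Proposition 1

By (3.a), $M_n>0$ for large $n$. Take $\delta=(M_n\sqrt n)^{-1/2}$. By (3.b),

$$\delta M_n=(M_n/\sqrt n)^{1/2}\to0,\qquad n\delta^2=\sqrt n/M_n\to\infty.$$

Thus $J$ shrinks to the point $u$. It eventually lies in $(0,1)$, and $\omega\to0$ by the continuity of $\boldsymbol\beta$ at $u$.

Since $U_i$ is uniform,

$$\mathbb P(i\in B)=2\delta\|\mathbf x_i\|,\qquad \mathbb Es_i=(1-\tau-\delta\|\mathbf x_i\|)-(\tau-\delta\|\mathbf x_i\|)=1-2\tau.$$

Therefore $\mathbb EH=G_n$ and $\mathbb E\mathbf g=\mathbf 0$. Each sum in (2) has independent terms. Its $i$th term is a fixed matrix or vector of norm $\|\mathbf x_i\|$, multiplied by a scalar of variance at most one, namely $\mathbb I\{i\in B\}$ or $s_i+2\tau-1$. Consequently,

$$\max\big\{\mathbb E\|H-G_n\|^2,\ \mathbb E\|\mathbf g\|^2\big\}\le\frac{\sum_{i=1}^n\|\mathbf x_i\|^2}{(2n\delta)^2}=\frac{\operatorname{tr}G_n}{4n\delta^2}\to0.$$

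By Chebyshev's inequality and (3.a), $H\xrightarrow{\mathbb P}D_0$ and $\mathbf g\xrightarrow{\mathbb P}\mathbf 0$. In (3), the first factor thus tends in probability to $\lambda_{\min}(D_0)>0$, and the right-hand side tends in probability to zero. Hence $\tilde{\boldsymbol\beta}(\tau)-\boldsymbol\beta(\tau)\xrightarrow{\mathbb P}\mathbf 0$. Since $\boldsymbol\beta(\tau)\to\boldsymbol\beta(u)$, the claim follows. $\blacksquare$

### EC.1.3. Proof of Theorem 1

Fix $u\in(0,1)$ and let $j=\lfloor mu\rfloor$. For large $m$, we have $1\le j\le m-2$, and $\hat{\boldsymbol\beta}(u)$ is a convex combination of $\tilde{\boldsymbol\beta}(\tau_j)$ and $\tilde{\boldsymbol\beta}(\tau_{j+1})$. Both levels tend to $u$, so Proposition 1 gives

$$\hat{\boldsymbol\beta}(u)\xrightarrow{\mathbb P}\boldsymbol\beta(u)\qquad\text{for every }u\in(0,1). \tag{EC.1}$$

Write $\hat Y=\hat{\boldsymbol\beta}(U)^\top\mathbf x^*$ and $Y=\boldsymbol\beta(U)^\top\mathbf x^*$. Then $Y$ is independent of $\mathcal D_n$ and has CDF $F=F_Y(\cdot|\mathbf x^*)$. For every $\epsilon>0$, (EC.1) and bounded convergence give

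$$\mathbb P(|\hat Y-Y|>\epsilon)=\int_0^1\mathbb P\Big(\big|(\hat{\boldsymbol\beta}(u)-\boldsymbol\beta(u))^\top\mathbf x^*\big|>\epsilon\Big)\,du\to0.$$

The indicators $\mathbb I\{\hat Y\le y\}$ and $\mathbb I\{Y\le y\}$ can differ only if $|\hat Y-Y|>\epsilon$ or $|Y-y|\le\epsilon$. Conditioning on $\mathcal D_n$, taking the supremum over $y$, and averaging, we obtain

$$\mathbb E\sup_y\big|\mathbb P(\hat Y\le y\mid\mathcal D_n)-F(y)\big|\le\mathbb P(|\hat Y-Y|>\epsilon)+\sup_y\big[F(y+\epsilon)-F(y-\epsilon)\big].$$

A continuous CDF is uniformly continuous. Letting $n,m\to\infty$ and then $\epsilon\to0$ therefore proves (1.c).

For a random design, this argument applies conditionally on almost every design sequence. The supremum in (1.c) is at most one, so bounded convergence removes the conditioning.

Finally, (1.c) implies (1.b) because $F_{\hat Y}(y|\mathbf x^*)=\mathbb E\,\mathbb P(\hat Y\le y\mid\mathcal D_n)$, and (1.b) implies (1.a). $\blacksquare$

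## EC.2. Proof of Theorem 2 (Rearrangement)

For $u\in(0,1)$, let $j(u)=\lceil(m-1)u\rceil$. Then $\tau_{j(u)}\to u$, so by Proposition 1 the step function $u\mapsto\tilde{\boldsymbol\beta}(\tau_{j(u)})$ satisfies (EC.1). The proof of Theorem 1 used no other property of $\hat{\boldsymbol\beta}$, and $j(U)$ is uniform on $\{1,\dots,m-1\}$. With $N(y)=\#\{j:q_j\le y\}$, that proof gives

$$\mathbb E\sup_y\left|\frac{N(y)}{m-1}-F_Y(y|\mathbf x^*)\right|\to0. \tag{EC.2}$$

Fix $y$ and put $k=N(y)$. We claim that

$$\frac km\le\mathbb P\big(\hat Y^{\mathsf R}(\mathbf x^*)\le y\mid\mathcal D_n\big)\le\frac{k+1}m.$$

If $k=0$, the probability is zero, and if $k=m-1$, it is one. Otherwise, the sorted interpolant is nondecreasing, is at most $y$ at level $k/m$, and exceeds $y$ at level $(k+1)/m$. This proves the claim.

The number $k/(m-1)$ lies in the same interval of length $1/m$. Thus the conditional CDF of $\hat Y^{\mathsf R}(\mathbf x^*)$ is within $1/m$ of $N(y)/(m-1)$ for every $y$. Together with (EC.2), this proves (1.c) for $\hat Y^{\mathsf R}(\mathbf x^*)$. Parts (1.b) and (1.a) follow as before. $\blacksquare$
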